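# TRANSIENTS IN NON-RESONANT SYSTEMS. OVERSHOOTING WITHOUT QUASI-CONTROLLABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozyakin, Kuznetsov and Pokrovskii bounded the overshoot of a stable $\mathcal O$-family by the reciprocal of its quasi-controllability measure. That measure vanishes whenever there is a nontrivial invariant subspace. Here the bound is proved, for all stable $\mathcal O$-families in discrete or continuous time, with an extended measure which is never smaller and can be positive when the old one is zero. For a stable linear switched system the extended measure is positive exactly when the overshoot stays bounded under small stable perturbations of the reachable sets. Absence of resonant invariant subspaces is sufficient for this robustness for every stable $\mathcal O$-family, and it is necessary if time is discrete or the family is linear. As an application, a linear switched system in $\mathbb R^N$ which has matrices of norm at most $L$, does not grow exponentially, and contracts areas at a rate $\beta\in(0,1]$ has overshoot at most $C(N)(1+L/\beta)^{N-1}$. The exponent is sharp.

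## 1. INTRODUCTION

The state of a stable system may become very large before it settles. It is therefore useful to have estimates which turn the bare fact of stability, together with information about a finite time interval, into a bound for all times. Kozyakin, Kuznetsov and Pokrovskii [1, Theorem 3.2] (see also [2]) gave such an estimate for a wide class of set-valued systems, the $\mathcal O$-families. If a family $\mathcal X$ is stable and *quasi-controllable*, that is, has no nontrivial invariant subspace, then
$$\operatorname{ovm}(\mathcal X)\le \operatorname{qcm}(\mathcal X)^{-1}.\tag{1}$$
Here ovm and qcm are the overshooting and quasi-controllability measures. The same approach was later used for the joint spectral radius [3, 4] and for polytope Lyapunov functions [5].

Without quasi-controllability, two kinds of results are known for linear switched systems. Chitour, Mason and Sigalotti [6, Theorem 10] proved that a system with zero growth exponent is stable unless two of its irreducible diagonal blocks are in resonance. This concerns a fixed block triangular form, which an arbitrarily small perturbation may destroy. Protasov and Jungers [7] showed that the converse fails even generically. In another direction, Colbrook and Stepaniants [8, Theorem 2.1] proved a conjecture of Epperlein and Wirth [9]: if a set of $N\times N$ matrices of norm at most $L$ has joint spectral radius $\rho=1$, its products of length $n$ have norm at most $C(N)(Ln)^{N-1}$. For $\rho<1$ their results bound the overshoot by a multiple of $(1-\rho)^{-(N-1)}$. At the stability boundary they give no bound uniform in time.

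The main result below, Theorem 3.1, replaces qcm in (1) by an extended measure $\operatorname{eqm}\ge\operatorname{qcm}$, for every stable $\mathcal O$-family. Quasi-controllability requires trajectories to escape from every subspace. The new measure allows each subspace a second possibility: the components of the state along it and across it cannot both persist.

For stable linear switched systems this exhausts the possibilities. The new bound is finite if and only if the overshoot is bounded along every sequence of stable families converging to the given one (Theorems 4.2 and 4.3). Convergence is that of reachable sets, as in [1], so a perturbation may enlarge the set of matrices. The method also replaces the decay rate of lengths in the bound of [8] by the decay rate of areas, which can be positive at the stability boundary (Theorem 3.5).

The constants depending on $N$ are not optimized, and no claim is made about the cost of computing the measure.

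## 2. $\mathcal O$-FAMILIES AND THEIR SUBSPACES

Let $\mathcal T$ be $[0,\infty)$ or the set of nonnegative integers. All times belong to $\mathcal T$. Let $N\ge2$ and $\nu=\sqrt N$.

In [1] an $\mathcal O$-family is a collection of trajectories in $\mathbb R^N$. Only the sets $\mathcal X_t(x)$ of states reachable from $x$ at time $t$ matter here, and only the following consequences of the axioms of [1] are used.

**Definition 2.1.** An *$\mathcal O$-family* is a system of nonempty sets $\mathcal X_t(x)\subset\mathbb R^N$, uniformly bounded for bounded $t$ and $x$, such that

- (O1) $\mathcal X_0(x)=\{x\}$ and $\mathcal X_{s+t}(x)=\bigcup\{\mathcal X_t(y):y\in\mathcal X_s(x)\}$;
- (O2) $\mathcal X_t(\lambda x)=\lambda\mathcal X_t(x)$ for $\lambda\in\mathbb R$;
- (O3) $\mathcal X_t(x+z)\subseteq\mathcal X_t(x)+\mathcal X_t(z)$.

Let $y\in\mathcal X_s(x)$ and $h>0$. By (O1) there are points $x=x_0,x_1,\dots,x_J$, where $J=\lfloor s/h\rfloor$, with $x_{j+1}\in\mathcal X_h(x_j)$ and $y\in\mathcal X_{s-Jh}(x_J)$. They will be called an *$h$-chain from $x$ towards $y$*.

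Fix any norm $\|\cdot\|$ and put
$$\operatorname{ovm}(\mathcal X)=\sup\{\|y\|:\ y\in\mathcal X_t(x),\ \|x\|\le1,\ t\in\mathcal T\}.$$
The family is *stable* if this number is finite. It has *no exponential growth* if the damped families $e^{-\mu t}\mathcal X_t$ are stable for all $\mu>0$. The damped families are then exponentially stable, and their overshoots increase to $\operatorname{ovm}(\mathcal X)\le\infty$ as $\mu\downarrow0$.

John's theorem [10] states that for each norm $p$ on a real space of dimension at most $N$ there is a Euclidean norm between $p$ and $\nu p$. Fix a Euclidean norm with $\|x\|\le|x|\le\nu\|x\|$. Distances, orthogonality and matrix norms refer to $|\cdot|$.

All subspaces under discussion are nonzero and proper. A subspace $E$ is *invariant* if $\mathcal X_t(x)\subseteq E$ for all $x\in E$ and all $t$. When a subspace $E$ is given, we write
$$x=x'+x'',\qquad x'\in E,\quad x''\in E^\perp .$$

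**Example 2.2.** Let $\mathcal A$ be a nonempty compact set of real matrices and $L=\max_{A\in\mathcal A}|A|$. Let $\mathcal P_t$ consist of the transition matrices over time $t$ of
$$x(s+1)=A(s)x(s)\qquad\text{or}\qquad \dot x(s)=A(s)x(s),$$
where $A(s)\in\mathcal A$ is measurable. The family $\mathcal X_t(x)=\mathcal P_tx$ is called *linear*. Up to taking closures, all examples of [1] are linear. Damping replaces $\mathcal A$ by $e^{-\mu}\mathcal A$ or $\mathcal A-\mu I$.

### 2.1. Separation

For subspaces $E\subseteq G$, the escape from $E$ out of $G$ is measured by
$$q(E,G)=\sup\{\operatorname{dist}(y,G):\ y\in\mathcal X_t(x),\ x\in E,\ |x|\le1,\ t\in\mathcal T\}.$$
The inflow into $E$ during a time $t>0$ is measured by $\Lambda_t(E)$, where
$$\ell_h(E)=\sup\{|y'|:\ y\in\mathcal X_s(x),\ x\in E^\perp,\ |x|\le1,\ s\le h\},$$
$$\Lambda_t(E)=\inf\{n\,\ell_h(E):\ n=1,2,\dots,\ h\in\mathcal T,\ nh\ge t\}.$$

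**Definition 2.3.** A subspace $E$, not necessarily invariant, is *separated at time $t>0$* if there are norms $p_1$ on $E$ and $p_2$ on $E^\perp$ with the following property. For every $x$, each $y\in\mathcal X_t(x)$ has a decomposition $y=u+w$ with $u\in\mathcal X_t(x')$, $w\in\mathcal X_t(x'')$ and
$$p_1(u')\,p_2(w'')\le\tfrac12\,p_1(x')\,p_2(x'').\tag{2}$$
Let $\operatorname{sep}(E)$ be the supremum of $(1+\Lambda_t(E))^{-1}$ over all such $t$, or $0$ if there are none.

**Example 2.4.** For a linear family $\Lambda_t(E)\le Lt$. Indeed, $\ell_1(E)\le L$ in discrete time, and $\ell_h(E)\le e^{Lh}-1$ in continuous time. Denote by $P_E$ and $P^E$ the diagonal blocks of a matrix $P$ on $E$ and $E^\perp$, and put
$$r_t(E)=\sup_{P\in\mathcal P_t}|P_E|\,|P^E|.$$
If $r_t(E)\le\frac12$, then (2) holds with $u=Px'$, $w=Px''$ and $p_1=p_2=|\cdot|$. Hence $\operatorname{sep}(E)\ge(1+Lt)^{-1}$.

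### 2.2. Extended quasi-controllability measure

The number $\operatorname{qcm}(\mathcal X)$ of [1] is the supremum of those $\rho\ge0$ for which there is a time $s$ with the following property: whenever $\|x\|=1$, the absolutely convex hull of $\bigcup_{t\le s}\mathcal X_t(x)$ contains the ball $\{\|z\|\le\rho\}$.

Let $\mathcal X$ be stable. To a flag $E_1\subset\dots\subset E_{N-1}$ with $\dim E_k=k$ assign the weights
$$\omega_{ij}=\nu^{-1}q(E_i,E_{j-1})\qquad(i+1<j\le N),$$
$$\omega_{i,i+1}=\max\{\nu^{-1}q(E_i,E_i),\ (3N)^{-8}\operatorname{sep}(E_i)\}.$$

**Definition 2.5.** The *flag measure* and the *extended quasi-controllability measure* are
$$\operatorname{fm}(\mathcal X)=\frac1N\ \inf_{\text{flags}}\ \max_{1=i_0<\dots<i_r=N}\ \omega_{i_0i_1}\cdots\omega_{i_{r-1}i_r},$$
$$\operatorname{eqm}(\mathcal X)=\max\{\operatorname{qcm}(\mathcal X),\operatorname{fm}(\mathcal X)\}.$$

As with qcm, lower bounds for the weights can be obtained from the reachable sets on a finite time interval. The next lemma shows that qcm is included in the last maximum only to avoid losing a dimensional factor.

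**Lemma 2.6.** *For every stable $\mathcal O$-family, $\operatorname{fm}(\mathcal X)\ge N^{-2}\operatorname{qcm}(\mathcal X)$.*

*Proof.* Let $0<\rho<\operatorname{qcm}(\mathcal X)$. Given a flag, take $x\in E_1$ with $\|x\|=1$, so that $|x|\le\nu$. The absolutely convex hull of the states reachable from $x$ contains $\{|z|\le\rho\}$. The distance to $E_{N-1}$ is a seminorm, so $\nu q(E_1,E_{N-1})\ge\rho$. Hence $\omega_{1N}\ge\rho/N$. ∎

## 3. OVERSHOOTING

### 3.1. The a priori bound

For $1\le k<N$ put
$$\kappa_k=\inf_{\dim E=k}\max\{q(E,E),\operatorname{sep}(E)\}.$$
We use the convention $0^{-1}=\infty$.

**Theorem 3.1.** *Every stable $\mathcal O$-family satisfies*
$$\operatorname{ovm}(\mathcal X)\le\operatorname{eqm}(\mathcal X)^{-1}\le\frac{N(3N)^{8(N-1)}}{\kappa_1\cdots\kappa_{N-1}}.\tag{3}$$

The exponent of each $\kappa_k$ in (3) is optimal, as the following example shows.

**Example 3.2.** Let $\|\cdot\|=|\cdot|$ be the standard Euclidean norm. Given $\delta_1,\dots,\delta_{N-1}\in(0,1]$, take a positive matrix $D=\operatorname{diag}(d_1,\dots,d_N)$ with $d_k/d_{k+1}=\delta_k$. The discrete-time family generated by $\{A:|DAD^{-1}|\le1\}$ has $\mathcal X_1(x)=\{y:|Dy|\le|Dx|\}$. Its overshoot is $(\delta_1\cdots\delta_{N-1})^{-1}$.

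If $\dim E=k$, there are unit vectors $x\in E\cap\operatorname{span}(e_k,\dots,e_N)$ and $y\in E^\perp\cap\operatorname{span}(e_1,\dots,e_{k+1})$. Then $\delta_ky\in\mathcal X_1(x)$, so $\kappa_k\ge\delta_k$. Together with (3), this shows that all ratios $\kappa_k/\delta_k$ are bounded in terms of $N$, and that (3) is attained up to its dimensional factor.

### 3.2. Proof of the bound

Let $M$ be the overshoot in the norm $|\cdot|$, so that $\operatorname{ovm}(\mathcal X)\le\nu M$. As in [11], define the *Lyapunov norm*
$$v(x)=\sup\{|y|:\ y\in\mathcal X_t(x),\ t\in\mathcal T\}.$$
By (O1)–(O3) it is a norm, $|x|\le v(x)\le M|x|$, and $v(y)\le v(x)$ for $y\in\mathcal X_t(x)$. Its maximum on the unit sphere is $M$.

By John's theorem there is a symmetric positive definite $D$ with
$$v(x)\le|Dx|\le\nu v(x).$$
Its eigenvalues $d_1\le\dots\le d_N$ satisfy $d_1\ge1$ and $M\le d_N\le\nu M$. For $y\in\mathcal X_t(x)$ we have $d_1|y|\le|Dy|\le\nu v(x)$. Taking the supremum over $y$ and $t$ gives $d_1\le\nu$. Therefore
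$$\operatorname{ovm}(\mathcal X)\le N\,d_N/d_1.\tag{4}$$

Let $E_k$ be spanned by the first $k$ vectors of a corresponding orthonormal eigenbasis. If $x\in E_i$, $|x|\le1$, $y\in\mathcal X_t(x)$ and $j>i$, then
$$d_j\operatorname{dist}(y,E_{j-1})\le|Dy|\le\nu v(x)\le\nu d_i.$$
Hence
$$d_i/d_j\ge\nu^{-1}q(E_i,E_{j-1}).\tag{5}$$

Rounding an invariant norm in this way is a known device. It is used by Bochi [12], and large gaps between consecutive axes are exploited in [8, Section 2]. The new step is Lemma 3.4, which excludes a large gap at a separated subspace.

Fix $k$ and $t>0$, and put
$$E=E_k,\qquad g=\frac{d_{k+1}}{d_k},\qquad \eta=\frac{2\nu(1+\Lambda_t(E))}{g},\qquad a(x)=\min_{f\in E^\perp}v(x-f).$$
The function $a\le v$ is a seminorm with kernel $E^\perp$. Since $D$ commutes with the projections onto $E$ and $E^\perp$,
$$a(x)\le v(x')\le|Dx'|\le\nu a(x),\qquad v(x'')\le|Dx''|\le\nu v(x).\tag{6}$$

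**Lemma 3.3.** *If $s\le t$ and $y\in\mathcal X_s(x)$, then $a(y)\le a(x)+\eta v(x)$.*

*Proof.* First let $s\le h$, where $h>0$ is arbitrary. Choose $f\in E^\perp$ with $v(x-f)=a(x)$. Then $v(f)\le2v(x)$. Write $y=u+w$ with $u\in\mathcal X_s(x-f)$ and $w\in\mathcal X_s(f)$. We have $a(u)\le v(u)\le a(x)$ and
$$a(w)\le|Dw'|\le d_k\ell_h(E)|f|\le\frac{\ell_h(E)}g|Df|\le\frac{2\nu\ell_h(E)}g\,v(x).$$
If now $s\le t\le nh$, split $s$ into $n$ times not exceeding $h$. Since $v$ does not increase, the estimates add up to $a(y)\le a(x)+2\nu n\ell_h(E)v(x)/g$. Take the infimum over $n$ and $h$. ∎

**Lemma 3.4.** *If $E$ is separated at time $t$, then $g\le(3N)^8(1+\Lambda_t(E))$.*

*Proof.* Suppose not. Then $2\nu/g\le\eta\le2^{-11}N^{-15/2}$. Put
$$K=k(N-k),\quad m=7N,\quad n=Km,\quad \alpha=\frac1{64N^4},\quad \varepsilon=\frac1{4N^{5/2}}.$$
Since $K+1\le N^2/2$, $n\le2N^3$ and $2^N\ge2N$, we have
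$$2\nu n\eta\le\frac\alpha8,\qquad 4Nn\alpha\le\frac18,\qquad (K+1)\nu\varepsilon\le\frac18,\qquad 4N^22^{-m}<\varepsilon^2.\tag{7}$$

*Step 1. A segment on which both components persist.* Choose $x$ with $|x|=1/M$ and a state $y$ reachable from $x$ with $|y|\ge\frac34$. Let $x_0,\dots,x_J$ be a $t$-chain from $x$ towards $y$. Then $\frac34\le v(x_j)\le1$ for all $j$, and
$$a(x_0)\le d_k/M\le\nu/g\le\eta.$$
Let $a(y)=v(y-f)$ with $f\in E^\perp$. Then $v(f)\le2$ and $|f|\le2\nu/d_{k+1}\le2\nu/g\le\eta$. Hence $a(y)\ge|y-f|\ge\frac34-\eta$, and Lemma 3.3 gives $a(x_J)\ge\frac34-2\eta>\alpha$.

By the same lemma, $a$ increases by at most $\eta$ at each step of the chain. By (7), the first index at which $a\ge\alpha$ is therefore at least $n$. Keep the $n$ steps ending at this index and renumber their points as $x_0,\dots,x_n$. On them $\alpha-n\eta\le a\le\alpha+\eta$. In particular,
$$\tfrac12\alpha\le a(x_j)\le\tfrac32\alpha,\qquad \tfrac34\le v(x_j)\le1\qquad(0\le j\le n).\tag{8}$$

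*Step 2. A comparison sequence.* Let $p_1,p_2$ be as in (2) and put $\Psi(z)=p_1(z')p_2(z'')$. No quantitative comparison of these norms with $v$ is available, so decay of $\Psi$ does not yet contradict (8). We get around this by discarding small coordinates from time to time.

Apply John's theorem to $p_1$ and $p_2$, and diagonalize the resulting quadratic forms with respect to $|D\cdot|$. This gives a basis which is orthonormal for $|D\cdot|$ and has its first $k$ vectors in $E$ and the others in $E^\perp$. It also gives numbers $\pi_i>0$ such that, in terms of the coordinates $\xi_i$ of $z$,
$$\max_{i\le k}\pi_i|\xi_i|\le p_1(z')\le\nu\Big(\sum_{i\le k}\pi_i^2\xi_i^2\Big)^{1/2},\tag{9}$$
and likewise for $p_2(z'')$ with $i>k$.

We move a vector $z$ alongside the points $x_j$, starting with $z=x_0$, so that the error $e=x_j-z$ always satisfies
$$a(e)\le\alpha/4,\qquad v(e)\le1/4.\tag{10}$$
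By (8), these inequalities imply
$$\alpha/4\le a(z)\le2\alpha,\qquad 1/2\le v(z)\le5/4.\tag{11}$$
In particular $z'\ne0$. Also $z''\neq0$, because $v(z')\le2\nu\alpha<\frac12$. Two operations are used.

*Advancing* passes from $j$ to $j+1$. By (O3), $x_{j+1}=y_1+e_1$ with $y_1\in\mathcal X_t(z)$ and $e_1\in\mathcal X_t(e)$. Decompose $y_1=u+w$ as in Definition 2.3 and replace $z$ by $u'+w''$. This multiplies $\Psi(z)$ by at most $\frac12$. The new error is $e_1+u''+w'$. If (10) held before the operation, then Lemma 3.3, (6) and (11) give
$$a(e_1)\le a(e)+\tfrac14\eta,\qquad a(u'')=0,\qquad a(w')=a(w)\le\eta v(z'')\le\tfrac54\nu\eta,$$
$$v(e_1)\le v(e),\qquad v(u'')\le\nu v(z')\le2N\alpha,\qquad v(w')\le\nu a(w)\le2N\alpha.$$
Thus $a(e)$ grows by at most $2\nu\eta$, and $v(e)$ by at most $4N\alpha$.

*Rounding* leaves $j$ unchanged. It replaces by zero the coordinates of $z$ with $i\le k$, $|\xi_i|<\varepsilon\alpha$, and those with $i>k$, $|\xi_i|<\varepsilon$. By (6) and the inequality $v\le|D\cdot|$, it increases $a(e)$ by at most $\nu\varepsilon\alpha$ and $v(e)$ by at most $\nu\varepsilon$.

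Round once, and then repeat the following $K$ times: advance $m$ times and round. There are $n$ advances and $K+1$ roundings. By induction and the first three inequalities of (7), condition (10) holds throughout.

*Step 3. Counting weights.* Let $z_0,\dots,z_K$ be the vectors produced by the roundings. Each has both components nonzero, so we may define
$$W_r=\max\{\pi_i\pi_j:\ i\le k<j,\ \text{the $i$-th and $j$-th coordinates of $z_r$ are nonzero}\}.$$
By (9), (6) and (11),
$$\Psi(z_r)\le NW_r\,|Dz_r'|\,|Dz_r''|\le4N^2\alpha W_r.$$
Let $z$ be the vector whose rounding is $z_{r+1}$. The coordinates which survive rounding, together with (9), give $\Psi(z)\ge\varepsilon^2\alpha W_{r+1}$. On the other hand, $\Psi(z)\le2^{-m}\Psi(z_r)$. The last inequality of (7) now yields $W_{r+1}<W_r$.

So $W_0,\dots,W_K$ are $K+1$ distinct numbers among the $K$ products $\pi_i\pi_j$ with $i\le k<j$. This is impossible. ∎

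*Proof of Theorem 3.1.* By (5) and Lemma 3.4, the eigenflag of $D$ satisfies $\omega_{ij}\le d_i/d_j$ for all $i<j$. For this flag every product in Definition 2.5 is at most $d_1/d_N$. Hence (4) gives $\operatorname{fm}(\mathcal X)\operatorname{ovm}(\mathcal X)\le1$.

The corresponding inequality for qcm is the known bound (1). For completeness, let $V$ be the Lyapunov norm built from $\|\cdot\|$, and let $\delta>0$. Normalizing a state at which the overshoot is nearly attained gives $x$ with $\|x\|=1$ and $V(x)\le1+\delta$. Then $V\le1+\delta$ on the absolutely convex hull of the states reachable from $x$. Thus $\rho\operatorname{ovm}(\mathcal X)\le1+\delta$ for every $\rho<\operatorname{qcm}(\mathcal X)$.

This proves the first inequality in (3). The second follows by taking the sequence $1,2,\dots,N$ in Definition 2.5. ∎

### 3.3. Area-contracting systems

Let $\wedge^2P$ be the second exterior power of $P$. Its norm is the product of the two largest singular values of $P$. For a finite, product bounded set of matrices with joint spectral radius one, exponential decay of these norms is equivalent to Morris's rank one property [13, Lemma 3.2].

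**Theorem 3.5.** *Let $\mathcal X$ be a linear family with no exponential growth, and suppose that*
$$\limsup_{t\to\infty}\frac1t\log\sup_{P\in\mathcal P_t}|\wedge^2P|\le-\beta,$$
*where $\beta>0$, and $\beta\le1$ if time is discrete. Then $\mathcal X$ is stable and*
$$\operatorname{ovm}(\mathcal X)\le C(N)\,(1+L/\beta)^{N-1},$$
*where $C(N)$ depends only on $N$.*

*Proof.* It suffices to prove the estimate for the damped families and let $\mu\downarrow0$. So assume that $\mathcal X$ is stable, and use the notation of Section 3.2.

Bochi's inequality [12, Theorem A] states the following. If a set of $d\times d$ matrices has norms at most $R$ and joint spectral radius $\rho$, then each product of $d$ of its elements has norm at most $C_1(d)\rho R^{d-1}$.

Apply it with $d=N(N-1)/2$ to $\{\wedge^2(DPD^{-1}):P\in\mathcal P_s\}$. Here $\rho\le e^{-\beta s}$, and we may take $R=N$ because $|DPD^{-1}|\le\nu$. Choose $s$ to be a sufficiently large multiple of $1/\beta$, depending only on $N$, and round it up in discrete time. Then $t=ds\le C_2(N)/\beta$ satisfies
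$$|\wedge^2Q|\le\tfrac14\qquad\text{for all }Q=DPD^{-1},\ P\in\mathcal P_t.$$

Suppose that $g>(3N)^8(1+Lt)$ for some $E=E_k$. Then $N\eta\le\frac14$ by Example 2.4. Take unit vectors $e,e_1\in E$ and $f,f_1\in E^\perp$. By (6) and Lemma 3.3,
$$|\langle Qf,e_1\rangle|\le\nu a(PD^{-1}f)\le\nu\eta\, v(D^{-1}f)\le\nu\eta.$$
Consequently
$$|\langle Qe,e_1\rangle\langle Qf,f_1\rangle|\le|\wedge^2Q|+|\langle Qe,f_1\rangle\langle Qf,e_1\rangle|\le\tfrac14+N\eta\le\tfrac12.$$
Thus $|Q_E||Q^E|\le\frac12$, and $E$ is separated at time $t$ with $p_1=p_2=|D\cdot|$. This contradicts Lemma 3.4. Hence every ratio $d_{k+1}/d_k$ is at most $(3N)^8(1+Lt)$, and (4) completes the proof. ∎

The exponent is sharp. The Jordan block with eigenvalue $e^{-\beta/2}$ has $L\le2$, and the corner entry of its powers reaches order $\beta^{-(N-1)}$ as $\beta\downarrow0$.

If $\mathcal A$ has joint spectral radius one, the theorem applies to $e^{-1/n}\mathcal A$ with $\beta=1/n$. This recovers, for real matrices and with a larger dimensional constant, the product bound of [8] quoted in the Introduction.

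## 4. ROBUSTNESS

This section determines when the overshoot admits a bound that survives perturbation. Following [1], write $\mathcal X^n\to\mathcal X$ if, for every $x$, the Hausdorff distance between the closures of $\mathcal X^n_t(x)$ and $\mathcal X_t(x)$ tends to zero uniformly on bounded time intervals.

A stable family $\mathcal X$ has *robustly bounded overshoot* if $\sup_n\operatorname{ovm}(\mathcal X^n)<\infty$ for every sequence of stable $\mathcal O$-families $\mathcal X^n\to\mathcal X$. Stability of the $\mathcal X^n$ has to be assumed, since multiplication by $e^{t/n}$ destroys marginal stability.

### 4.1. Resonance

For a subspace $E$ put
$$Z(\theta,\delta)=\{x:\ 1\le|x|\le1/\delta,\ \ \delta\le|x''|\le\theta\}.$$
The following definition adapts the idea of resonance from [6] to reachable sets.

**Definition 4.1.** An invariant subspace $E$ of a stable family is *resonant* if for every $\theta>0$ there is $\delta>0$ such that, for arbitrarily large $t$, some $x,y\in Z(\theta,\delta)$ satisfy $y\in\mathcal X_t(x)$.

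As before, let $M$ be the overshoot in the norm $|\cdot|$. If $E$ is invariant, (O3) gives $|y''|\le M|x''|$ for $y\in\mathcal X_t(x)$. So every point $z$ of a chain from one point of $Z(\theta,\delta)$ towards another satisfies
$$1/M\le|z|\le M/\delta,\qquad \delta/M\le|z''|\le M\theta\le M^2\theta|z|.\tag{12}$$

**Theorem 4.2.** *Let $\mathcal X$ be a stable $\mathcal O$-family.*

(a) *If $\mathcal X$ has no resonant subspace, then it has robustly bounded overshoot.*

(b) *Suppose that $\mathcal X$ has a resonant subspace, and that time is discrete or $\mathcal X$ is linear. Then there are exponentially stable $\mathcal O$-families $\mathcal X^n\to\mathcal X$ with $\operatorname{ovm}(\mathcal X^n)\to\infty$. They can be taken linear if $\mathcal X$ is linear.*

*Proof.* (a) Let $\mathcal X^n\to\mathcal X$ be stable, with Lyapunov norms $v_n$ and Euclidean overshoots $M_n\to\infty$. We construct a resonant subspace. As in the classical argument for irreducible systems (see [14]), it is the kernel of a limit seminorm.

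Along a subsequence, $v_n/M_n$ converges uniformly on bounded sets to a seminorm $\sigma$ whose maximum on the unit sphere is $1$. Each $y\in\mathcal X_t(x)$ is a limit of points of $\mathcal X^n_t(x)$, so $\sigma(y)\le\sigma(x)$. Hence $E=\ker\sigma\ne\mathbb R^N$ is invariant.

Choose unit vectors $\xi_n$ and states $\zeta_n$, reachable from them in $\mathcal X^n$, with $|\zeta_n|\ge M_n/2$. Since $v_n(\zeta_n/|\zeta_n|)\le2$, the limit points of $\zeta_n/|\zeta_n|$ lie in $E$. Thus $E\neq\{0\}$. For some $c>0$ we have $c|x''|\le\sigma(x)\le|x''|$ for all $x$.

Fix $T>0$ and $R\ge1$. Apply the convergence to an orthonormal basis and use (O2) and (O3). It follows that for large $n$ the maps $\mathcal X^n_t$, $t\le T$, are Lipschitz in the Hausdorff distance with constant $C=\nu(M+1)$.

Take a $T$-chain of $\mathcal X^n$ from $\xi_n$ towards $\zeta_n$. On it $\frac12\le v_n/M_n\le1$. For large $n$ its last point has norm at least $M_n/(2C)>R$. So it has consecutive points $x_n,y_n$ with $|x_n|\le R<|y_n|\le CR$. Along a subsequence they converge to points $x,y$ such that $y$ is in the closure of $\mathcal X_T(x)$. After moving $y$ slightly, we have
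$$y\in\mathcal X_T(x),\qquad|x|\le R,\qquad|y|\ge R/2,\qquad\tfrac14\le\sigma(y)\le\sigma(x)\le1.$$
Both points have norm in $[R/(2M),MR]$ and distance from $E$ in $[1/4,1/c]$. After multiplication by $2M/R$ they belong to $Z(\theta,\delta)$, where
$$\theta=\frac{2M}{cR},\qquad\delta=\min\Big\{\frac1{2M^2},\frac M{2R}\Big\}.$$
These numbers do not depend on $T$, and $R$ is arbitrary. Hence $E$ is resonant.

(b) Let $E$ be resonant and $\varepsilon>0$. In discrete time, let $\mathcal Y$ be the $\mathcal O$-family generated by the one-step map
$$\mathcal Y_1(x)=\mathcal X_1(x)+\{e\in E:\ |e|\le\varepsilon|x''|\},$$
which satisfies (O2) and (O3). For linear $\mathcal X$, let $\mathcal Y$ be generated by all matrices $A+\varepsilon H$, where $A\in\mathcal A$, $|H|\le1$, and $H$ vanishes on $E$ and takes values in $E$. The two definitions agree when both apply.

By (O3), or by variation of constants, a point of $\mathcal Y_t(x)$ is a point of $\mathcal X_t(x)$ plus a sum, or an integral, of $\mathcal X$-images of the added terms. These images lie in $E$. Hence the distance from $E$ never exceeds $M|x|$, and each added term has norm at most $\varepsilon M|x|$. It follows that
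$$\mathcal X_t(x)\subseteq\mathcal Y_t(x)\subseteq\mathcal X_t(x)+\{z:|z|\le\varepsilon M^2t|x|\}.\tag{13}$$
In particular, $\mathcal Y$ has no exponential growth.

We claim that $\mathcal Y$ is not stable. Otherwise it has a Lyapunov norm $V$ with $|x|\le V(x)\le M_1|x|$. Put $\theta=(2M_1M^2)^{-1}$ and take $\delta$ from Definition 4.1. Let $h=1$ in discrete time, and let $h>0$ be small in continuous time. Resonance provides arbitrarily long $h$-chains of $\mathcal X$ satisfying (12).

Let $x,y$ be consecutive points of such a chain. Then $|y''|\le|y|/(2M_1)$. Hence $y'\ne0$, and for $\tau\ge0$,
$$V(y+\tau y')\ge(1+\tau)V(y)-\tau V(y'')\ge V(y)+\tfrac12\tau|y|.$$
Take $\tau=\varepsilon h|x''|/|y'|$. The set $\mathcal Y_h(x)$ contains a point $y+\tau y'+r$, where $r=0$ in discrete time. In continuous time, a constant $H$ with $Hx=|x''|y'/|y'|$ gives such a point with $|r|=O(h^2)$, uniformly under (12). Therefore
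$$V(y)\le V(x)-\frac{\varepsilon h\delta}{2M}+M_1|r|.$$
With $h$ fixed, and small enough in continuous time, $V$ decreases by a fixed positive amount at each step. This is impossible, since the chains are arbitrarily long and start with $V\le M_1/\delta$. The claim follows.

Finally, take $\varepsilon=1/n$ and damp $\mathcal Y$ with $\mu\le1/n$ so small that the overshoot exceeds $n$. By (13), the resulting families are exponentially stable and converge to $\mathcal X$. ∎

Part (b) is consistent with the counterexamples of [7]. There the number of matrices is kept fixed, whereas the perturbation above adds matrices close to the given ones.

### 4.2. Families with positive measure

**Theorem 4.3.** *A stable $\mathcal O$-family with $\operatorname{eqm}(\mathcal X)>0$ has no resonant subspace. For a stable linear family the following conditions are equivalent:*

1. $\operatorname{eqm}(\mathcal X)>0$;
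2. *there is no resonant subspace;*
3. *every invariant subspace $E$ satisfies $r_t(E)<\frac12$ for some $t>0$;*
4. *$\mathcal X$ has robustly bounded overshoot.*

*Under these conditions there are $c>0$ and a Hausdorff neighbourhood of $\mathcal A$ such that every linear family which is generated by a set from this neighbourhood and has no exponential growth is stable, with $\operatorname{eqm}\ge c$.*

*Proof.* Let $\operatorname{eqm}(\mathcal X)>0$ and let $E$ be invariant, of dimension $k$. Then $\operatorname{qcm}(\mathcal X)=0$, so $\operatorname{fm}(\mathcal X)>0$. Take a flag with $E_k=E$. Each sequence in Definition 2.5 has consecutive terms $i\le k<j$, and for them $q(E_i,E_{j-1})=0$. Hence $\operatorname{sep}(E)>0$.

Take $t,p_1,p_2$ as in Definition 2.3, and put $\Psi(x)=p_1(x')p_2(x'')$. In the decomposition $y=u+w$ we have $u\in E$ and $|w|\le M|x''|$. So, with a constant $C$,
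$$\Psi(y)\le\big(p_1(u')+p_1(w')\big)p_2(w'')\le\tfrac12\Psi(x)+C|x''|^2.$$
The right side is at most $\frac34\Psi(x)$ if $|x''|/|x|$ is small. For small $\theta$ this applies at every step of a $t$-chain satisfying (12). For each $\delta$, however, (12) confines $\Psi$ between two positive constants. Such chains therefore have bounded length, and $E$ is not resonant.

This proves the first assertion and the implication $1\Rightarrow2$. Theorem 4.2 gives $2\Leftrightarrow4$.

$2\Rightarrow3$. Let $E$ be invariant with $r_t(E)\ge\frac12$ for all $t>0$. For each $t$ choose $P\in\mathcal P_t$ with $|P_E||P^E|\ge\frac13$. Both factors are at most $M$. So there are unit vectors $e\in E$ and $f\in E^\perp$ for which $|Pe|$ and $|(Pf)''|$ are at least $1/(3M)$. For $0<\theta\le1$ put $x=6Me+\theta f/M$. Then $x$ and $Px$ lie in $Z(\theta,\theta/(7M^2))$. Hence $E$ is resonant.

$3\Rightarrow1$. For fixed $t$, the set $\mathcal P_t$ depends continuously on $\mathcal A$ in the Hausdorff distance (in continuous time, by Gronwall's inequality). Let $E_0$ be any subspace.

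If $E_0$ is not invariant, some transition matrix moves a unit vector of $E_0$ out of $E_0$. Then $q(E,E)$ has a positive lower bound for all $E$ near $E_0$ and all generating sets near $\mathcal A$. If $E_0$ is invariant, then $r_t(E_0)<\frac12$ for some $t$. This inequality persists for nearby subspaces and generating sets, and Example 2.4 gives a positive lower bound for $\operatorname{sep}(E)$.

The Grassmannians are compact. Hence all $\kappa_k$ have a common positive lower bound on an open neighbourhood $\mathcal U$ of $\mathcal A$. By (3) there is $c>0$ such that each stable family generated by a set from $\mathcal U$ has $\operatorname{eqm}\ge c$ and overshoot at most $1/c$. In particular, condition 1 holds.

If a set from $\mathcal U$ generates a family with no exponential growth, this bound applies to its slightly damped versions. Letting $\mu\downarrow0$ shows that the family is itself stable, which proves the last assertion. ∎

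Two examples compare the range of (3) with that of (1).

**Example 4.4.** Suppose that the family of solutions of
$$\dot x=Ax+bu,\qquad|u|\le\gamma|\langle c,x\rangle|,\qquad\gamma>0,$$
is stable. It is the linear family generated by $\{A+\lambda bc^T:|\lambda|\le\gamma\}$. Bound (1) requires $(A,b)$ to be controllable and $(A,c)$ to be observable [1]. For $\operatorname{eqm}>0$, stabilizability and detectability suffice.

Indeed, under these assumptions the Kalman decomposition is block triangular, with constant Hurwitz diagonal blocks and at most one further block. That block is the controllable and observable part, so it is irreducible. Let $E$ be invariant. By the Jordan–Hölder theorem, one of $E$ and $\mathbb R^N/E$ has only composition factors coming from the Hurwitz blocks. The system induced on it is exponentially stable, and the system induced on the other is stable. Hence $r_t(E)\to0$, and Theorem 4.3 applies.

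**Example 4.5.** In $\mathbb R^2$ with the norm $|x_1|+|x_2|$, consider the discrete-time family generated by
$$\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&0\\\delta&0\end{pmatrix},\qquad0\le\delta\le1.$$
It is stable, has joint spectral radius one, and is quasi-controllable for $\delta>0$. Every state reachable from $e_1$ equals $e_1$ or has norm at most $\delta$, so $\operatorname{qcm}\le\delta$. At $\delta=0$ the only invariant subspace is the first axis, and $r_1=0$ for it. By Theorem 4.3, eqm stays above a positive constant as $\delta\downarrow0$. Thus the ratio $\operatorname{eqm}/\operatorname{qcm}$ is unbounded even among stable quasi-controllable families in the plane.
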